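\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\obar}[1]{\overline{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vars}{\mathcal{V}}
\newcommand{\round}{\mathit{Rnd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tight Rounding-Error Bounds for Model Counting\\ on d-DNNF Formulas with Nonnegative Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A weighted model count is usually obtained by evaluating a compiled
formula as a network of sums and products. For decision-DNNF formulas
with $n$ variables and nonnegative weights, Bryant showed that $p$-bit
floating-point arithmetic, in the absence of underflow and overflow,
has relative error at most $4n\,2^{-p}$, or $7n\,2^{-p}$ when the
weights must be rescaled, provided that $n \leq 2^{p/2-1}$. His theorem
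does not cover general d-DNNF formulas, which can be exponentially more
succinct.

This paper extends the guarantee to all d-DNNF formulas by rewriting
them once, independently of the weights and the precision. A formula of
size $m$ becomes an equivalent one of size $O(m \log^2 n)$ whose
relative error, for all nonnegative weights and all $p$, is at most
$(1+2^{-p})^{3n}-1$. With rescaling, the exponent is $5n$. Size $O(m)$
suffices if the coefficients $3$ and $5$ are increased by any fixed
positive amount.

We also prove lower bounds for rounding to nearest. Both coefficients
are asymptotically attained by decision-DNNF formulas. For every fixed
d-DNNF formula, the worst-case error of its evaluation on nonnegative
values is asymptotic, as $p$ grows, to $2^{-p}$ times the size of its
largest proof tree. Without rewriting, this size can be exponential in
$n$. For a smooth formula, our rewriting brings it within one of the
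minimum over all equivalent smooth d-DNNF formulas, and a rewriting of
size $O(mn^2)$ attains the minimum.
\end{abstract}

\section{Introduction}

In weighted model counting, every literal of a Boolean formula carries a
weight, an assignment weighs the product of the weights of its literals,
and the task is to add up the weights of the satisfying assignments.
Probabilistic inference is a standard application~\cite{chavira}. A
common method compiles the formula into deterministic decomposable
negation normal form (d-DNNF)~\cite{darwiche01,map}, after which the
count takes one multiplication per conjunction and one addition per
disjunction.

A compiled formula can have billions of nodes, and in floating-point
arithmetic each of them can introduce a rounding error.
Bryant~\cite[Theorem~1]{bryant} proved that the total effect can
nevertheless be bounded in terms of the number of variables $n$ alone.
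For a decision-DNNF formula, nonnegative weights, and a $p$-bit fraction
with $n \leq 2^{p/2-1}$, the computed count has a decimal precision of
at least
\begin{equation}
p \log_{10} 2 - \log_{10} n - c, \label{eqn:old}
\end{equation}
where $c = \log_{10} 7$ if the weights have to be rescaled and
$c = \log_{10} 4$ otherwise. As in that work, we assume throughout that
the exponent range is large enough to exclude underflow and overflow.

Bryant's proof charges each addition to a decision variable. A general
d-DNNF formula has no decision variables, and it can contain long chains
of additions whose intermediate results are shared. Such formulas can be
exponentially smaller than any equivalent decision-DNNF
formula~\cite{beame}. For them, and for sentential decision diagrams
(SDDs)~\cite{sdd}, Bryant points out the difficulty of finding a bound
for the whole class, and he computes a separate bound for each formula
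instead~\cite[Section~4.4]{bryant}.

This paper gives a bound for the whole class. We show that every d-DNNF
formula of size $m$ can be rewritten, in near-linear time, as an
equivalent d-DNNF formula of size $O(m\log^2 n)$ whose ordinary
floating-point evaluation has a decimal precision of at least
\begin{equation}
p \log_{10} 2 - \log_{10} t - t\,2^{-p-1} \label{eqn:new}
\end{equation}
for all nonnegative weights. Here $t = 5n$ with rescaling and $t = 3n$
without it. There is no condition relating $n$ and $p$, and the last
term is negligible unless $n$ approaches $2^p$. The rewriting depends
only on the formula, and so it serves for every weight assignment and
every precision. Table~\ref{tab:summary} shows this result together with
variants that trade size against error.

\begin{table}
\caption{Error Bounds for Nonnegative Weights without Rescaling. An
entry $t$ in the last column stands for a relative error of at most
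$t\,2^{-p}$ in the first row and $(1+2^{-p})^t-1$ in the others. The
parameter $\eta$ is any number in $(0,1]$.}
\label{tab:summary}
\begin{center}
\begin{tabular}{llll}
\toprule
Source & Formula class & Size evaluated & Error \\
\midrule
Bryant~\cite{bryant} & decision-DNNF, $n \leq 2^{p/2-1}$ & $m$ & $4n-2$ \\
Theorem~\ref{thm:rewrite}(a) & d-DNNF & $O(m \log^2 (2/\eta))$ & $(3+\eta)n$ \\
Theorem~\ref{thm:rewrite}(b) & d-DNNF & $O(m \log^2 n)$ & $3n$ \\
Theorem~\ref{thm:rewrite}(c) & d-DNNF & $O(m n^2)$ & $3n-1$ \\
Lemma~\ref{lem:sdd} & compressed, trimmed SDD & $m$ & $4n-2$ \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

We complement these guarantees with lower bounds that hold for actual
rounding to nearest. The coefficients $3$ and $5$ are attained
asymptotically by decision-DNNF formulas whenever $n \to \infty$ and
$n\,2^{-p} \to 0$. In addition, we determine the worst-case error of
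evaluating any fixed d-DNNF formula on nonnegative values, to first
order in $2^{-p}$. This shows that a formula evaluated as given can lose
a number of digits linear in $n$, and so the rewriting cannot be
omitted. It also shows that, for a smooth formula evaluated without
rescaling, no equivalent smooth d-DNNF formula of any size improves on
our rewriting by more than one unit of first-order error.

The main idea is to carry out binary arithmetic on formulas. A
subformula with $N$ proof trees is replaced by a list of perfectly
balanced pieces, one for each nonzero binary digit of $N$. A disjunction
then becomes an addition with carries, and a conjunction becomes a long
multiplication. Keeping only the leading digits makes the lists short,
at a small cost in balance.

Several ingredients come from earlier work. Counting the rounding
factors attached to each monomial goes back to
Wilkinson~\cite{wilkinson}. Shah et al.~\cite{shah} do so for the
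arithmetic circuits of probabilistic inference, and Cheng and
Pan~\cite{cheng} do so for a nonnegative dynamic program. Their bounds
depend on the individual computation. For decision-DNNF formulas, the
upper bounds with coefficients $3$ and $5$ follow readily from such a
count. Our contributions are the extension to all d-DNNF formulas and
the lower bounds. For pure products, sharp bounds and nearly worst-case
inputs were already known~\cite{graillat,rump}. Pair
arithmetic~\cite{lange} and stochastic rounding~\cite{castro} reduce
errors by changing the arithmetic, whereas we keep it fixed.

Circuit balancing~\cite{gjl,vsbr} reduces depth, but rounding errors
accumulate over a whole proof tree and not along a single path. Merging
adjacent disjunctions gives a d-DNNF formula depth $O(n)$ with unbounded
fan-in~\cite{hegeman}. That step can square the size, and balanced
summation then yields an error bound of $O(n \log m)$ units. To keep the
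size small, we use Ganardi's theorem on prefixes in weighted
trees~\cite{ganardi}. Our rule for combining pieces is Golumbic's
combinatorial merging~\cite{golumbic}, and the use of binary digits and
carries to organize trees is familiar from Vuillemin's binomial
queues~\cite{vuillemin}.

Sections~\ref{sect:formulas} and~\ref{sect:rounding} fix notation and
collect standard facts about formulas and rounding.
Section~\ref{sect:upper} develops the rewriting and derives the
precision guarantee. Section~\ref{sect:lower} proves the lower bounds,
and Section~\ref{sect:conclusion} concludes.

\section{Formulas, Proof Trees, and Weighted Counts}
\label{sect:formulas}

A formula $\phi$ is a rooted directed acyclic graph whose nodes are
literals, binary conjunctions, and binary disjunctions. We identify a
node $g$ with the subformula rooted there and write $\vars(g)$ for its
set of variables. The \emph{size} $m$ is the number of nodes. We let
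$X = \vars(\phi)$ and $n = |X|$, and we assume $n \geq 2$ in asymptotic
expressions.

A formula is \emph{decomposable} when the arguments of each conjunction
have no common variable, and \emph{deterministic} when the arguments of
each disjunction have no common model. A \emph{d-DNNF} formula has both
properties. It is a \emph{decision-DNNF} formula when each disjunction
has the form $(x \land a) \lor (\obar{x} \land b)$. A formula is
\emph{smooth} when the arguments of each disjunction have the same
variables.

Given rational literal weights $w(\ell)$, the \emph{weighted count}
$w(\phi)$ is the sum of $\prod_{\ell \in \alpha} w(\ell)$ over all
models $\alpha$, each viewed as a set of $n$ literals. Given literal
values $W(\ell)$, the \emph{arithmetic evaluation} $W(\phi)$ multiplies
at conjunctions and adds at disjunctions. For a d-DNNF formula, the two
are related as follows~\cite{bryant}:
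\begin{enumerate}
\item If $\phi$ is smooth, or if $w(x) + w(\obar{x}) = 1$ for all $x$,
then $W(\ell) = w(\ell)$ gives $W(\phi) = w(\phi)$.
\item Otherwise, we use \emph{rescaling}. With
$s(x) = w(x) + w(\obar{x})$, we set $W(x) = w(x)/s(x)$ and
$W(\obar{x}) = w(\obar{x})/s(x)$. Then $w(\phi) = P \cdot W(\phi)$,
where $P = \prod_{x \in X} s(x)$.
\end{enumerate}
All weights in this paper are nonnegative. We can assume $s(x) > 0$,
since otherwise the count is zero.

The \emph{proof trees} of a decomposable formula are defined
recursively. A literal has one, consisting of itself. A proof tree of a
conjunction consists of that node and a proof tree of each argument. A
proof tree of a disjunction consists of that node and a proof tree of
one chosen argument. The two sides of a conjunction share no variable
and therefore no node, and so no node occurs twice in a proof tree. The
literals at the leaves form the \emph{term} of the tree, which mentions
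each variable at most once. The models of a formula are the assignments
that contain one of its terms. Two terms \emph{conflict} when one
contains $x$ and the other contains $\obar{x}$ for some variable $x$.

We use three measures of a formula:
\begin{itemize}
\item $N(\phi)$ is the number of proof trees.
\item $h(\phi)$ is the largest number of disjunctions in a proof tree.
\item $\tau(\phi)$ is the largest number of nodes in a proof tree. Thus
$\tau(\phi) \leq m$.
\end{itemize}
The following facts are standard.

\begin{lemma}
\label{lem:trees}
Let $\phi$ be a decomposable formula with $n$ variables.
\begin{enumerate}
\item[(a)] It is deterministic if and only if the terms of any two
distinct proof trees conflict. In that case $N(\phi) \leq 2^n$.
\item[(b)] It is smooth if and only if every term has $n$ literals.
\item[(c)] It satisfies $h(\phi) \geq \lceil \log_2 N(\phi) \rceil$ and
$\tau(\phi) \leq 2n - 1 + h(\phi)$. The latter is an equality when
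$\phi$ is smooth.
\end{enumerate}
\end{lemma}

To prove this, note that a proof tree of a node $g$ can be extended to
one of $\phi$. We follow a path to the root and add a proof tree for the
other argument of each conjunction on the path. By decomposability, the
added literals avoid $\vars(g)$.
\begin{enumerate}
\item[(a)] Two distinct proof trees choose different arguments at some
disjunction. If it is deterministic, their terms conflict. Conversely,
if the arguments of a disjunction have a common model, they have terms
that do not conflict, and extending both trees in the same way preserves
this. Pairwise conflicting terms have disjoint, nonempty sets of models,
which gives $N(\phi) \leq 2^n$.
\item[(b)] In a smooth formula, induction shows that each term of $g$
mentions all of $\vars(g)$. If instead a disjunction $a \lor b$ has
$x \in \vars(a) \setminus \vars(b)$, extending a tree that chooses $b$
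gives a term that does not mention $x$.
\item[(c)] Induction gives $N(g) \leq 2^{h(g)}$. A proof tree with
$j \leq n$ leaves has exactly $j-1$ conjunctions, and $j = n$ in the
smooth case.
\end{enumerate}

We call $\phi'$ a \emph{rewriting} of a d-DNNF formula $\phi$ when it is
decomposable and has the same terms, counted with multiplicity. By
Lemma~\ref{lem:trees}, a rewriting is an equivalent d-DNNF formula, and
it is smooth whenever $\phi$ is. Writing $W(T)$ for the product of the
literal values in proof tree $T$, distributivity gives
$W(\phi) = \sum_T W(T)$. Hence $W(\phi') = W(\phi)$ for all literal
values.

\section{Rounding and Approximation Error}
\label{sect:rounding}

We measure accuracy as in~\cite{bryant}. The error of an approximation
$\hat{v}$ to $v \neq 0$ is $\delta[\hat{v},v] = |\hat{v}-v|/|v|$. For
$v = 0$, the error is $0$ if $\hat{v} = 0$ and $1$ otherwise. The
\emph{decimal precision} is
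$\Delta(\hat{v},v) = \max(0, -\log_{10} \delta[\hat{v},v])$.

Floating-point numbers have a $p$-bit fraction and an unrestricted
exponent, and we write $\eps = 2^{-p}$. The floating-point numbers in
$[1,2]$ are the multiples of $2\eps$. The function $\round$ rounds to
nearest, with any rule for ties, and so $\round(v) = \rho\, v$ for a
\emph{rounding factor} $\rho \in [1-\eps, 1+\eps]$. Our upper bounds use
only this last property.

The floating-point evaluation $\hat{W}$ rounds once at every node. At a
literal it rounds $W(\ell)$, and at any other node it rounds the product
or sum of the values computed for the arguments. Let $\rho_g$ be the
rounding factor at node $g$. The next lemma is the usual count of
rounding factors~\cite{shah,wilkinson}, expressed with proof trees.

\begin{lemma}
\label{lem:factors}
Every decomposable formula $\phi$ satisfies
\begin{equation}
\hat{W}(\phi) = \sum_{T} W(T) \prod_{g \in T} \rho_g, \label{eqn:expand}
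\end{equation}
where $T$ ranges over its proof trees. If all literal values are
nonnegative, then
$\delta[\hat{W}(\phi), W(\phi)] \leq (1+\eps)^{\tau(\phi)} - 1$.
\end{lemma}

Equation~\ref{eqn:expand} follows by induction, expanding the product at
each conjunction. A product of at most $t$ rounding factors lies between
$1 - t\eps$ and $(1+\eps)^t$, and so it differs from $1$ by at most
$(1+\eps)^t - 1$. The error bound follows because every $W(T)$ is
nonnegative. In particular, $W(\phi) = 0$ implies $\hat{W}(\phi) = 0$.

For rescaling, we follow~\cite{bryant} in forming $s(x)$, $W(x)$, and
$W(\obar{x})$ exactly before rounding them. Rounding the $n$ values
$s(x)$, multiplying them together, and multiplying by $\hat{W}(\phi)$
then attaches $2n$ more rounding factors to each summand of
Equation~\ref{eqn:expand}.

\section{Nonnegative Weights on Arbitrary d-DNNF Formulas}
\label{sect:upper}

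By Lemmas~\ref{lem:trees} and~\ref{lem:factors}, our task is to find a
small rewriting in which $h$ is close to its lower limit
$\log_2 N(\phi) \leq n$.

\subsection{Joining Pieces}

A \emph{piece} is a decomposable formula $\psi$ together with an integer
\emph{rank} $r \geq h(\psi)$. Its \emph{mass} is $2^r$, and the mass of
a list of pieces is the sum of their masses. To \emph{join} two pieces
of ranks $r$ and $r'$ is to replace them by their disjunction, with rank
$\max(r,r')+1$. A join creates one node and preserves the terms of the
list.

\begin{lemma}
\label{lem:join}
Let a nonempty list of pieces have mass $M$, and let $k \geq 1$ be an
integer. A sequence of joins can reduce the list to either of the
following:
\begin{enumerate}
\item[(a)] One piece of rank $\lceil \log_2 M \rceil$.
\item[(b)] At most $k+1$ pieces, with mass at most $(1+2^{-k})M$. The
mass is exactly $M$ if $M$ has at most $k$ nonzero binary digits.
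\end{enumerate}
\end{lemma}

Part~(a) is Golumbic's bound~\cite{golumbic}, and we prove the two parts
together. First join pieces of equal rank for as long as possible. These
joins act as carries and preserve the mass. The remaining ranks
$r_1 > \cdots > r_j$ are therefore the positions of the nonzero binary
digits of $M$. For any $i$, joining the pieces of ranks
$r_j, r_{j-1}, \ldots, r_i$ in this order gives a piece of rank at most
$r_i + 1$.

For~(a), if $j = 1$ then $r_1 = \log_2 M$. Otherwise, taking $i = 1$
gives rank $r_1 + 1 = \lceil \log_2 M \rceil$. For~(b), there is nothing
more to do if $j \leq k$. Otherwise, taking $i = k+1$ increases the mass
by at most $2^{r_{k+1}} \leq 2^{r_1 - k} \leq 2^{-k} M$.

\subsection{Binary Arithmetic on Formulas}

Reducing every node to a single piece could nearly double the mass at
each disjunction. We avoid this loss by keeping several pieces for each
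node and distributing conjunctions over them.

\begin{lemma}
\label{lem:digits}
For every integer $k \geq 1$, a d-DNNF formula $\phi$ of size $m$ with
$n$ variables has a rewriting $\phi'$ of size $O(k^2 m)$ satisfying
\begin{equation}
h(\phi') \leq \left\lceil \log_2 N(\phi) + 2^{1-k}\, \tau(\phi) \right\rceil .
\label{eqn:digits}
\end{equation}
For $k = n$, it satisfies $h(\phi') = \lceil \log_2 N(\phi) \rceil$.
\end{lemma}

For the proof, we construct for each node $g$, from the leaves upward, a
list $L(g)$ of at most $k+1$ pieces. The pieces use only variables in
$\vars(g)$, their terms together are exactly the terms of $g$, and their
mass $M(g)$ satisfies
\begin{equation}
M(g) \leq (1+2^{-k})^{\tau(g)}\, N(g). \label{eqn:mass}
\end{equation}
There are three cases:
\begin{enumerate}
\item For a literal, the list contains that literal with rank $0$. Here
$M(g) = N(g) = 1$.
\item For $g = a \lor b$, concatenate $L(a)$ and $L(b)$, and apply
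Lemma~\ref{lem:join}(b). This gives
$M(g) \leq (1+2^{-k})(M(a) + M(b))$. Equation~\ref{eqn:mass} follows
from $N(g) = N(a) + N(b)$ and $\tau(g) = 1 + \max(\tau(a), \tau(b))$.
\item For $g = a \land b$, form the conjunction of every piece in $L(a)$
with every piece in $L(b)$, giving it the sum of the two ranks. These
conjunctions are decomposable, since $\vars(a)$ and $\vars(b)$ are
disjoint. They yield every term of $g$ exactly once, and their mass is
$M(a)M(b)$. Applying Lemma~\ref{lem:join}(b) gives
$M(g) \leq (1+2^{-k})M(a)M(b)$. Equation~\ref{eqn:mass} follows from
$N(g) = N(a)N(b)$ and $\tau(g) = 1 + \tau(a) + \tau(b)$.
\end{enumerate}
Pieces are shared and never copied, and so each node $g$ gives rise to
at most $2(k+1)^2$ new nodes. Finally, we obtain $\phi'$ by applying
Lemma~\ref{lem:join}(a) to $L(\phi)$. It satisfies
$h(\phi') \leq \lceil \log_2 M(\phi) \rceil$, and
Equation~\ref{eqn:digits} follows from
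$\log_2(1+2^{-k}) \leq 2^{1-k}$.

When $k = n$, each number $N(g) \leq 2^n$ has at most $k$ nonzero binary
digits. By induction the mass never increases, and so $M(g) = N(g)$ for
all $g$. Together with Lemma~\ref{lem:trees}(c), this proves the last
claim.

Since $\tau(\phi) \leq m$, taking $k = \lceil \log_2 m \rceil + 1$
already gives $\tau(\phi') \leq 3n$ with size $O(m \log^2 m)$. The next
step removes the dependence of $k$ on $m$.

\subsection{Shortening Chains of Disjunctions}

A \emph{straight-line program} is an acyclic context-free grammar with
one rule for each nonterminal, so that each nonterminal derives a single
string. When the terminal symbols have positive integer weights, the
weight of a nonterminal is the total weight of its string. We use the
following result, which is Theorem~6 in the arXiv version
of~\cite{ganardi}, specialized to labels of length one.

\begin{lemma}[Ganardi]
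\label{lem:ganardi}
Let each of the $e$ edges of a rooted tree be labeled with a weighted
symbol. In linear time, one can compute a straight-line program with
$O(e)$ rules of bounded length and the following properties. The label
string of every nonempty path starting at the root is derived by some
nonterminal. Every nonterminal on the right side of a rule has at most
half the weight of the one on the left side.
\end{lemma}

In such a program, a symbol of weight $\omega$ in a string of weight
$\Omega$ is reached after at most $1 + \log_2(\Omega/\omega)$ rule
applications. We apply this to chains of disjunctions, adapting
Ganardi's decomposition into heavy trees so that the costs add up over a
proof tree.

\begin{lemma}
\label{lem:linear}
There is an absolute constant $K \geq 1$ such that every d-DNNF formula
$\phi$ of size $m$ with $n$ variables has a rewriting $\phi'$ of size
$O(m)$ with $\tau(\phi') \leq Kn$.
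\end{lemma}

The proof begins by estimating the numbers $N(g)$. Evaluate $\phi$ with
all literal values equal to $1$, rounding upward to
$\lceil \log_2 m \rceil + 2$ bits, and let $\mu(g) \geq 1$ be the value
at node $g$. Then $\mu(a \lor b) \geq \mu(a) + \mu(b)$ and
$\mu(a \land b) \geq \mu(a)\mu(b)$. Each rounding factor is at most
$1 + 1/(2m)$, and so Equation~\ref{eqn:expand} gives
$\mu(\phi) \leq 2N(\phi)$. Define the \emph{level} of $g$ as
$\lambda(g) = \lfloor \log_2 \mu(g) \rfloor$. We have
$\lambda(\phi) \leq n+1$.

Neither argument of a disjunction $g$ has a level above $\lambda(g)$,
and at most one has level equal to $\lambda(g)$. If one does, we call
$g$ \emph{chained} and call that argument its \emph{predecessor}. We
write $b_g$ for the other argument and let
$d_g = \lambda(g) - \lambda(b_g) \geq 1$. The predecessor links form a
forest whose roots are the unchained nodes, including all literals and
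conjunctions.

Let $r, g_1, \ldots, g_j = g$ be the path in this forest from a root to
a chained node $g$. The terms of $g$ are those of $r$ together with
those of $b_{g_1}, \ldots, b_{g_j}$. All nodes on the path have the same
level $\lambda$, and therefore
\[
\sum_{i=1}^{j} 2^{\lambda - d_{g_i}} \;\leq\; \sum_{i=1}^{j} \mu(b_{g_i})
\;\leq\; \mu(g) - \mu(r) \;<\; 2^{\lambda}.
\]
Label the edge between each chained node $g$ and its predecessor with a
new symbol of weight $\lceil m\, 2^{-d_g} \rceil$. By the inequality
above, every path from a root has weight at most $2m$.

Apply Lemma~\ref{lem:ganardi} to each tree of the forest, and read the
right side of each rule as a bounded number of binary disjunctions. This
creates $O(m)$ nodes in total. For each chained node $g$, it provides a
disjunction $D_g$ that contains each symbol on the path to $g$ exactly
once. The symbol for $g_i$ is reached after at most $d_{g_i} + 2$ rule
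applications. It therefore lies below at most $C d_{g_i}$ disjunctions
of $D_g$, for an absolute constant $C$.

We now define a rewriting $g'$ of each node $g$ by induction. A literal
is unchanged. Any other unchained node applies its operation to the
rewritings of its arguments. A chained node becomes $r' \lor D_g$, with
the symbol for each $g_i$ replaced by $b_{g_i}'$. The definition is
acyclic, since $r$ and all $b_{g_i}$ are proper subformulas of $g$. It
preserves the terms and the variables of every node, and hence also
decomposability.

With $A = C + 2$, we claim that
\begin{equation}
h(g') \leq A\,\lambda(g) + 2\,|\vars(g)| - 1, \label{eqn:potential}
\end{equation}
and that the right side can be reduced by $1$ when $g$ is unchained. The
induction has four cases:
\begin{enumerate}
\item A literal has $h = \lambda = 0$ and one variable, and so it meets
the reduced bound.
\item For $g = a \land b$, we have
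$\lambda(a) + \lambda(b) \leq \lambda(g)$ and
$|\vars(a)| + |\vars(b)| = |\vars(g)|$. Adding
Equation~\ref{eqn:potential} for $a$ and $b$ gives the reduced bound.
\item For an unchained disjunction, both arguments have level at most
$\lambda(g) - 1$. Thus
$h(g') \leq 1 + A(\lambda(g)-1) + 2|\vars(g)| - 1$, which gives the
reduced bound because $A \geq 2$.
\item For a chained disjunction, a proof tree that chooses $r'$ obeys
Equation~\ref{eqn:potential} by the reduced bound for $r$. A proof tree
that reaches $b_{g_i}'$ through $D_g$ has at most
$1 + C d_{g_i} + A(\lambda(g) - d_{g_i}) + 2|\vars(g)| - 1$
disjunctions. This suffices because $(A - C)\,d_{g_i} \geq 1$.
\end{enumerate}
At the root, we get $h(\phi') \leq A(n+1) + 2n - 1$.
Lemma~\ref{lem:trees}(c) then gives $\tau(\phi') \leq (2A+4)n$,
completing the proof.

\subsection{Evaluating a Rewritten Formula}

Applying the two constructions in succession gives the following result.
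Running times refer to a random-access machine with words of logarithmic
length.

\begin{theorem}
\label{thm:rewrite}
Let $\phi$ be a d-DNNF formula of size $m$ with $n$ variables, and let
$N = N(\phi)$. It has rewritings $\phi^*$ with the following bounds:
\begin{enumerate}
\item[(a)] For any $0 < \eta \leq 1$: size $O(m \log^2(2/\eta))$,
$h(\phi^*) \leq \lceil \log_2 N + \eta n \rceil$, and
$\tau(\phi^*) \leq (3+\eta)n$.
\item[(b)] Size $O(m \log^2 n)$,
$h(\phi^*) \leq \lceil \log_2 N \rceil + 1$, and $\tau(\phi^*) \leq 3n$.
\item[(c)] Size $O(m n^2)$, $h(\phi^*) = \lceil \log_2 N \rceil$, and
$\tau(\phi^*) \leq 3n-1$.
\end{enumerate}
Each can be computed in time $O(S \log S)$, where $S$ is its size bound.
\end{theorem}

For~(a), apply Lemma~\ref{lem:linear} and then Lemma~\ref{lem:digits}
with $k = \lceil \log_2 (2K/\eta) \rceil$, so that
$2^{1-k} K n \leq \eta n$. Part~(b) is the case $\eta = 1/n$, and
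part~(c) is Lemma~\ref{lem:digits} with $k = n$. In each case the bound
on $\tau$ follows from the bound on $h$, using $\tau \leq 2n - 1 + h$
and $N \leq 2^n$. The construction of Lemma~\ref{lem:linear} takes
linear time, since all of its numbers have $O(\log m)$ bits. That of
Lemma~\ref{lem:digits} stores only ranks, and it performs each join in
logarithmic time using a priority queue.

A decision-DNNF formula needs no rewriting. Each disjunction in a proof
tree can be matched with the leaf that holds its decision literal, and
distinct disjunctions receive distinct leaves. Hence $h(\phi) \leq n$
and $\tau(\phi) < 3n$. We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $\phi$ be a d-DNNF formula with $n$ variables and nonnegative
literal weights. Let $\hat{w}(\phi)$ be the weighted count computed in
$p$-bit floating-point arithmetic, without underflow or overflow, from
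the rewriting of Theorem~\ref{thm:rewrite}(b), or from $\phi$ itself if
it is a decision-DNNF formula. Then, for all $n$ and $p$,
\begin{align}
\delta[\hat{w}(\phi), w(\phi)] &\leq (1+\eps)^t - 1, \label{eqn:main:error}\\
\Delta(\hat{w}(\phi), w(\phi)) &\geq p \log_{10} 2 - \log_{10} t - t\eps/2, \label{eqn:main:precision}
\end{align}
where $t = 3n$ without rescaling and $t = 5n$ with rescaling. For the
rewriting of Theorem~\ref{thm:rewrite}(a), the same bounds hold with $t$
increased by $\eta n$.
\end{theorem}

Indeed, each summand of Equation~\ref{eqn:expand} carries at most $t$
rounding factors, including the $2n$ caused by rescaling. This gives
Equation~\ref{eqn:main:error} as in Lemma~\ref{lem:factors}.
Equation~\ref{eqn:main:precision} follows from
$(1+\eps)^t - 1 \leq t\eps\, e^{t\eps}$ and $\log_{10} e < 1/2$.

We can compare this with the earlier guarantee. For $0 \leq v \leq 1/8$,
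convexity gives $e^{3v} - 1 \leq 4v$ and $e^{5v} - 1 \leq 7v$. Taking
$v = n\eps$ shows that Equation~\ref{eqn:old}, with its original
constants, holds after rewriting for all d-DNNF formulas with
$n \leq 2^{p-3}$. A target precision $D \geq 1$ is met, with rescaling,
as soon as
\begin{equation}
p \geq D \log_2 10 + \log_2 n + 2.5, \label{eqn:pmin}
\end{equation}
since then $t\eps \leq 0.9 \cdot 10^{-D}$ and
$t\eps\, e^{t\eps} \leq 10^{-D}$. The separate requirement
$p \geq 2(1 + \log_2 n)$ of~\cite{bryant} is no longer needed.
Table~\ref{tab:digits} gives sample values.

\begin{table}
\caption{Guaranteed Decimal Precision for $n = 10^7$ and Nonnegative
Weights, Rounded to Two Places. Equation~\ref{eqn:old} covers
decision-DNNF formulas and requires $p \geq 49$. Theorem~\ref{thm:main}
also covers all d-DNNF formulas after rewriting.}
\label{tab:digits}
\begin{center}
\begin{tabular}{rrrrr}
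\toprule
 & \multicolumn{2}{c}{Without rescaling} & \multicolumn{2}{c}{With rescaling} \\
$p$ & Equation~\ref{eqn:old} & Theorem~\ref{thm:main} & Equation~\ref{eqn:old} & Theorem~\ref{thm:main} \\
\midrule
32 & none & 2.15 & none & 1.93 \\
53 & 8.35 & 8.48 & 8.11 & 8.26 \\
128 & 30.93 & 31.05 & 30.69 & 30.83 \\
\bottomrule
\end{tabular}
\end{center}
\end{table}

Nearly all of the error due to rescaling can be removed with $O(n)$
operations at a higher precision. If $P$ is accumulated with
$\lceil \log_2 n \rceil + 2$ extra bits, its $2n-1$ rounding factors
have a product in $[1 - \eps/2,\, e^{\eps/2}] \subseteq [1-\eps,1+\eps]$.
Rounding the result to $p$ bits and performing the final multiplication
add two more factors. Equations~\ref{eqn:main:error}
and~\ref{eqn:main:precision} then hold with $3n+3$ in place of $5n$.

\subsection{Sentential Decision Diagrams}

Some formulas admit a linear bound with no extra operations. Consider a
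d-DNNF formula whose disjunctions may have more than two arguments. Call
it \emph{layered} if, whenever a disjunction $a$ is an argument of a
disjunction $g$, it has fewer variables than $g$.

A nonconstant, compressed, and trimmed SDD~\cite{sdd} is layered once
its constants have been eliminated. Each argument of a disjunction is
either the conjunction of a prime and a sub, or a prime whose sub is
true. In the second case, compression and trimming ensure that another
sub of the same node is nonconstant, and it supplies a variable that the
prime lacks.

\begin{lemma}
\label{lem:sdd}
In a layered d-DNNF formula with $n$ variables, the arguments of each
disjunction can be associated so that the resulting binary formula has
$\tau \leq 4n-2$.
\end{lemma}

To see this, work upward and associate each disjunction according to
Lemma~\ref{lem:join}(a), giving each argument $a$ the rank $h(a)$. We
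show by induction that $2^{h(g)} \leq N(g)\, 2^{|\vars(g)|-1}$ for every
original node $g$. This holds for a literal, and for $x \lor \obar{x}$,
which is the only disjunction with one variable. For a conjunction,
multiplying the bounds for its arguments gives half the claimed bound.
For a disjunction with $\nu \geq 2$ variables, each argument $a$ is a
conjunction or has fewer than $\nu$ variables, and so
$2^{h(a)} \leq N(a)\, 2^{\nu-2}$. Joining the arguments at most doubles
their mass, which completes the induction. Thus $h(\phi) \leq 2n-1$ and
$\tau(\phi) \leq 4n-2$.

\section{Worst-Case Formulas and Weight Assignments}
\label{sect:lower}

Our upper bounds allow each rounding factor to take its worst possible
value. In an actual evaluation, the factors are all determined by the
$2n$ literal weights. We now show that this leaves no room to improve
the bounds to first order.

\subsection{A Family of Decision-DNNF Formulas}

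\begin{theorem}
\label{thm:family}
For all $n \geq 3$ and all $p$, there is a decision-DNNF formula $\phi$
with $n$ variables and size $O(n)$, and there are nonnegative weights
that need no rescaling, for which evaluating $\phi$ with rounding to
nearest gives
\[
\delta[\hat{w}(\phi), w(\phi)] \geq 3n\eps \left(1 - O(\sqrt{n\eps} + 1/n)\right).
\]
For other nonnegative weights, rescaling with $P$ accumulated from left
to right in $p$-bit arithmetic gives the same inequality with $5$ in
place of $3$.
\end{theorem}

The proof starts from a product in which every rounding goes down by
almost $\eps$, in the spirit of the examples of Graillat, Lef\`evre, and
Muller~\cite{graillat}. Let $\theta$ be the power of two with
$\sqrt{n\eps} \leq \theta < 2\sqrt{n\eps}$. We can assume
$\theta \leq 1/10$, since otherwise the claim is vacuous for a suitable
implied constant. Set $a_0 = 1 + \theta$. For $1 \leq i < n$, let $k_i$
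be the largest integer with $k_i (a_{i-1} - 1) < 1/2$, and set
\[
a_i = a_{i-1} + 2\eps k_i, \qquad b_i = 1 + 2\eps k_i + (1-\theta)\eps .
\]
By induction, $0 \leq k_i \leq 1/(2\theta)$, and each $a_i$ is a
floating-point number with
$1 + \theta \leq a_i \leq 1 + \theta + n\eps/\theta \leq 1 + 2\theta$.
We have $\round(b_i) = 1 + 2\eps k_i$. The product
$a_{i-1} \round(b_i)$ exceeds $a_i$ by $2\eps k_i (a_{i-1}-1)$, which
lies in $[(1-4\theta)\eps,\, \eps)$ by the choice of $k_i$. Therefore
\begin{equation}
\round(a_{i-1} \round(b_i)) = a_i
\qquad \text{and} \qquad
a_{i-1} b_i \geq a_i + (2 - 5\theta)\eps. \label{eqn:gadget}
\end{equation}

Let $r = n-2$. Over the variables $z, x_0, \ldots, x_r$, define
$\phi_0 = x_0$, $\psi_0 = z$, and
\[
\psi_i = \obar{x}_i \land \psi_{i-1}, \qquad
\phi_i = (x_i \land \phi_{i-1}) \lor \psi_i \qquad (1 \leq i \leq r).
\]
Then $\phi = \phi_r$ is a decision-DNNF formula. Set
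$w(z) = (1-\theta)\eps/2$, $w(x_0) = a_0/2$, and $w(x_i) = b_i/2$ for
$i \geq 1$. Give each negated variable the complementary weight, so that
no rescaling is needed.

For the analysis, multiply the values of $\phi_i$ and $\psi_i$ by
$2^{i+1}$. The exact value of $\psi_i$ becomes
$B_i = (1-\theta)\eps \prod_{j=1}^{i} (2 - b_j)$. Since
$\sum_j (b_j - 1) \leq n\eps/\theta + n\eps \leq 2\theta$, we have
$(1-3\theta)\eps \leq B_i \leq (1-\theta)\eps$. The computed value of
$\psi_i$ is at most
$(1+\eps)^{2n} B_i \leq e^{2\theta^2}(1-\theta)\eps < \eps$, and so
adding it to $a_i$ and rounding returns $a_i$. By
Equation~\ref{eqn:gadget}, the computed value of $\phi_i$ is therefore
$a_i$. Its exact value satisfies $A_0 = a_0$ and
$A_i = b_i A_{i-1} + B_i$. Thus
\[
A_i - a_i = b_i (A_{i-1} - a_{i-1}) + (a_{i-1} b_i - a_i) + B_i ,
\]
and induction gives $A_r - a_r \geq r(3 - 8\theta)\eps$. It follows that
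\[
\frac{w(\phi)}{\hat{w}(\phi)} = \frac{A_r}{a_r}
\geq 1 + \frac{(n-2)(3-8\theta)\eps}{1+2\theta},
\]
which proves the first claim, because $n\eps \leq \theta^2$.

For the second claim, multiply the two weights of each variable by a
common factor $s(x)$, using the factors $a_0, b_1, \ldots, b_{n-1}$ in
the order in which $P$ is accumulated. Rescaling recovers the previous
literal values. By Equation~\ref{eqn:gadget}, the computed product is
$a_{n-1}$, whereas $P \geq a_{n-1} + (n-1)(2-5\theta)\eps$. Allowing for
the final multiplication, the ratio $w(\phi)/\hat{w}(\phi)$ is
multiplied by at least
\[
\frac{1}{1+\eps}\left(1 + \frac{(n-1)(2-5\theta)\eps}{1+2\theta}\right).
\]
This gives the coefficient $5$.

\subsection{The Worst Case for an Arbitrary Formula}

For a d-DNNF formula $\phi$, let $E_p(\phi)$ be the supremum of
$\delta[\hat{W}(\phi), W(\phi)]$ over all nonnegative rational literal
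values, with rounding to nearest at precision $p$. When $\phi$ is
smooth, this is the worst-case error of weighted model counting without
rescaling. We will show that all roundings in a proof tree can be made
nearly worst possible at once, even if the tree has far more nodes than
there are weights.

Fix a proof tree $T$ with $\tau(\phi)$ nodes, and let $\Lambda$ be its
term. Introduce a parameter $y_\ell$ for each of the $2n$ literals. Set
$W(\ell) = 1 + y_\ell$ for $\ell \in \Lambda$, and $W(\ell) = y_\ell$
otherwise. For $g \in T$, let $\Lambda_g \subseteq \Lambda$ be the term
of the subtree of $T$ at $g$. Every other term of $g$ conflicts with
$\Lambda_g$, and so it contains a literal outside $\Lambda$. Hence
$W(g) = 1 + u_g$, where $u_g$ is a polynomial in $y$ with no constant
term. Associate a polynomial $q_g$ with each $g \in T$ as follows:
\begin{itemize}
\item For a literal $\ell$, let $q_\ell = y_\ell$.
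\item For $g = a \land b$, let $q_g = u_a u_b$.
\item For $g = a \lor b$, where $T$ chooses $a$, let $q_g = W(b)$.
\end{itemize}
None of these has a constant term. As we will see, $q_g$ controls the
digits that are discarded at node $g$.

\begin{lemma}
\label{lem:independent}
The polynomials $q_g$, for $g \in T$, are linearly independent.
\end{lemma}

To prove this, suppose that $\sum_g c_g q_g = 0$. We make two
substitutions:
\begin{enumerate}
\item Set $y_\ell = 0$ for all $\ell \notin \Lambda$. The polynomials of
the disjunctions vanish, and each $u_g$ becomes
$\prod_{\ell \in \Lambda_g}(1 + y_\ell) - 1$. The monomial $y_\ell$ now
occurs only in $q_\ell$. For a conjunction $g = a \land b$, choose
$\ell \in \Lambda_a$ and $\ell' \in \Lambda_b$. The monomial
$y_\ell y_{\ell'}$ occurs only in $q_g$, since no other conjunction of
$T$ has these two leaves on opposite sides. Thus $c_g = 0$ for all
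literals and conjunctions.
\item Instead, set $y_\ell = 0$ for all $\ell \in \Lambda$. For a
disjunction $g$ with unchosen argument $b$, the polynomial $q_g$ becomes
the sum of the monomials
$\prod_{\ell \in \sigma \setminus \Lambda} y_\ell$ over the terms
$\sigma$ of $b$. Changing the choice of $T$ at $g$ and continuing with
the tree for $\sigma$ gives a proof tree of $\phi$ whose literals
outside $\Lambda$ are exactly $\sigma \setminus \Lambda$. Different
disjunctions give different proof trees, whose terms conflict by
Lemma~\ref{lem:trees}(a). At least one of the two opposite literals lies
outside $\Lambda$, and it belongs to only one of the two terms. The
polynomials of different disjunctions therefore have disjoint, nonempty
sets of monomials, and the remaining coefficients are zero as well.
\end{enumerate}

\begin{theorem}
\label{thm:exact}
Every d-DNNF formula $\phi$ satisfies
$\displaystyle \lim_{p \to \infty} 2^p E_p(\phi) = \tau(\phi)$.
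\end{theorem}

Lemma~\ref{lem:factors} gives the upper bound. For the lower bound, fix
$0 < \theta < 1/10$, and let $\beta > 0$ be sufficiently small in terms
of $\phi$ and $\theta$. Implied constants below depend only on $\phi$.
The argument has three steps:
\begin{enumerate}
\item We first choose the literal values. Let $y$ be uniformly
distributed in $(0,\beta)^{2n}$. For any nonzero integer vector $(c_g)$,
Lemma~\ref{lem:independent} shows that $Q = \sum_g c_g q_g$ is a
nonconstant polynomial. Its gradient is nonzero almost everywhere, and
so $Q(y)$ has a density. By the Riemann--Lebesgue lemma, the expectation
of $\exp(2\pi i\, Q(y)/(2\eps))$ tends to $0$ as $p \to \infty$. By
Weyl's criterion, the fractional parts of the numbers $q_g(y)/(2\eps)$
converge jointly in distribution to the uniform distribution on the
torus. For every large $p$, some $y$ therefore puts all of them in the
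interval $(1/2 - 2\theta,\, 1/2 - \theta)$. This condition is open, and
so we can take $y$ to be rational.

\item We next examine the roundings in $T$. For $g \in T$, let $z_g$ be
the number that is rounded to give $\hat{W}(g)$. By induction, both
$z_g$ and $\hat{W}(g)$ are at least $1$. Hence
$\hat{u}_g = \hat{W}(g) - 1$ is a multiple of $2\eps$.
Lemma~\ref{lem:factors} gives $\hat{u}_g = u_g + O(\eps)$, where
$u_g = O(\beta)$. According to the type of $g$, we have
\[
z_g = 1 + q_g, \qquad
z_g = 1 + \hat{u}_a + \hat{u}_b + \hat{u}_a \hat{u}_b, \qquad \text{or} \qquad
z_g = 1 + \hat{u}_a + \hat{W}(b).
\]
For a conjunction, $\hat{u}_a \hat{u}_b = q_g + O(\beta\eps + \eps^2)$.
For a disjunction,
$\hat{W}(b) = q_g (1 + O(\eps)) = q_g + O(\beta\eps)$. In every case,
$z_g - q_g$ is within $O(\beta\eps + \eps^2)$ of a multiple of $2\eps$.
For small $\beta$ and large $p$, the fractional part of $z_g/(2\eps)$
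therefore lies in $(1/2 - 3\theta,\, 1/2)$, and $z_g \leq 1 + \theta$.
So $z_g$ is rounded down by at least $(1-6\theta)\eps$, giving
$\rho_g \leq 1 - (1-7\theta)\eps$.

\item Finally, we add up the errors. We have
$1 \leq W(T) \leq 1 + O(\beta)$, and all other proof trees together have
value $O(\beta)$. Equation~\ref{eqn:expand} gives
\[
W(\phi) - \hat{W}(\phi) \geq (1-7\theta)\,\tau(\phi)\,\eps - O(\beta\eps + \eps^2).
\]
Divide by $\eps\, W(\phi) = \eps\,(1 + O(\beta))$. Letting
$p \to \infty$, then $\beta \to 0$, and then $\theta \to 0$ completes
the proof.
\end{enumerate}

\subsection{Necessity and Optimality of Rewriting}

Theorem~\ref{thm:exact} explains why Equation~\ref{eqn:old} does not
extend to d-DNNF formulas evaluated as given. A left-to-right
disjunction of $j$ distinct minterms is a smooth d-DNNF formula of size
$O(jn)$ with $\tau = j + 2n - 2$. For $j = 2^n$ and large $p$, suitable
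nonnegative weights make it lose about $n \log_{10} 2$ decimal digits.

The theorem also identifies the most accurate smooth representation of a
function. Let $f$ be a Boolean function on $X$ with $N \geq 1$ models.
By Lemma~\ref{lem:trees}, every smooth d-DNNF formula $\psi$ for $f$
with $\vars(\psi) = X$ has exactly $N$ proof trees. Whatever its size,
it therefore satisfies
\begin{equation}
\lim_{p \to \infty} 2^p E_p(\psi) \;=\; 2n - 1 + h(\psi)
\;\geq\; 2n - 1 + \lceil \log_2 N \rceil . \label{eqn:optimal}
\end{equation}
Starting from any such formula, the rewriting of
Theorem~\ref{thm:rewrite}(c) attains this lower bound exactly, and that
of Theorem~\ref{thm:rewrite}(b) exceeds it by at most one.

For the parity function, every term must mention all $n$ variables, and
so every d-DNNF formula is smooth. Equation~\ref{eqn:optimal} then gives
the lower bound $3n-2$. Thus, for evaluation without rescaling, no
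choice of d-DNNF representation can reduce the coefficient $3$ in
Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sect:conclusion}

With nonnegative weights, a precision guarantee that depends only on the
number of variables does not require decision variables. Any d-DNNF
formula can be rewritten, with a polylogarithmic increase in size, so
that each term of its evaluation is affected by at most $3n$ roundings.
For smooth formulas evaluated without rescaling, the resulting
first-order error is within one unit of the best that any equivalent
smooth d-DNNF formula allows. We have not measured the practical cost of
the rewriting, and our guarantees do not cover weights of mixed sign. We
leave open whether $3n + O(1)$ roundings can always be achieved with
only a constant-factor increase in size.

\end{document}
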